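\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathcal E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\bf Discrete orthogonality in the inverse source problem\\ for diffusion with a fractional Laplacian on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The trigonometric estimator of a source in time-fractional diffusion relies on the orthogonality of $n$ cosines on $n$ points. We ask how many sensors are needed for the fractional Laplacian $(-\partial_x^2)^s$, $0<s<1$, on an interval with zero exterior condition. Let $N$ be the least number of positively weighted points on which the Gram matrix of the first $n$ eigenfunctions is within $e^{-L}$ of the identity in operator norm. For large $L$ and $n\ge n_0(s,L)$, we prove that $cL\le N-n\le CL\log L$. Both orders occur. The order is $L$ if $s$ is rational with odd denominator. It is $L\log L$ if $s$ is rational with even denominator, or is irrational and not a Liouville number.
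\end{abstract}

\section{Introduction}

Let $\Omega=(0,\pi)$, $T>0$ and $0<\alpha,s<1$. We study the recovery of $f$ in the problem
\begin{equation}\label{pde}
\begin{cases}
\partial_t^\alpha u+(-\partial_x^2)^s u=R(t)f(x),&(x,t)\in\Omega\times(0,T),\\
u(x,t)=0,&x\notin\Omega,\\
u(x,0)=0,&x\in\Omega.
\end{cases}
\end{equation}
The factor $R$ is known, positive and continuous on $[0,T]$, and
\[
\partial_t^\alpha u(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-\tau)^{-\alpha}u'(\tau)\,d\tau
\]
is the Caputo derivative. The operator $(-\partial_x^2)^s$ has symbol $|\xi|^{2s}$. With the exterior condition it defines a self-adjoint operator $A$ in $L^2(\Omega)$, and $-A$ generates the symmetric $2s$-stable process killed on leaving $\Omega$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$, let $\varphi_p$ be real orthonormal eigenfunctions, and put $V_n=\operatorname{span}(\varphi_1,\dots,\varphi_n)$. Separation of variables, as in \cite{SY}, gives $u(\cdot,T)=\mathcal Kf$, where
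\[
\mathcal K\varphi_p=b_p\varphi_p,\qquad b_p=\int_0^Tt^{\alpha-1}E_{\alpha,\alpha}(-\lambda_pt^\alpha)R(T-t)\,dt>0,
\]
and $E_{\alpha,\alpha}$ is the Mittag-Leffler function. Since $b_p\to0$, the problem is ill-posed.

Tuan and Nane \cite{TN} treated the second derivative with Neumann conditions, using noisy values of $u(\cdot,T)$ at the points $\pi(2j-1)/(2n)$. Their analysis rests on the exact orthogonality of the first $n$ cosines on these $n$ points. They suggest that the method extends to the fractional Laplacian in a bounded domain. Guerngar and Nane \cite{GN} carried this out for spectral powers of the Neumann Laplacian, whose eigenfunctions are still cosines. The eigenfunctions of $A$ are not trigonometric, which raises the question of what replaces the orthogonality relation.

General discretization theorems give only a coarse answer; see the survey \cite{KU}. Exact orthogonality can be obtained with at most $n^2+1$ weighted points \cite{BKPSU}, and accuracy $\eps$ with $O(n/\eps^2)$ points \cite{BSS}. Huang \cite{Hu} studies the ratio of nodes to dimension for nearly isometric sampling of polynomial spaces. We know of no earlier result on the number of \emph{additional} points that the fractional Laplacian requires.

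A \emph{design} is a measure $\nu=\sum_{j=1}^Nw_j\delta_{x_j}$ with $x_j\in\Omega$ and $w_j>0$. The data are $Y_j=u(x_j,T)+\sigma_j\xi_j$, where the $\xi_j$ are independent standard normal variables. The estimator of \cite{TN} becomes
\[
\widetilde f=\sum_{p=1}^n\frac1{b_p}\Big(\sum_{j=1}^Nw_jY_j\varphi_p(x_j)\Big)\varphi_p .
\]
Write $\|\cdot\|$ for the $L^2$ norm. The bias satisfies $\|\mathcal K(\mathbb E\widetilde f-f)\|\le\eps\|\mathcal Kf\|$ for all $f\in V_n$ if and only if
\begin{equation}\label{orth}
\Big|\int v^2\,d\nu-\|v\|^2\Big|\le\eps\|v\|^2\qquad\text{for all }v\in V_n .
\end{equation}
Let $N_s(n,\eps)$ be the least number of points in a design satisfying \eqref{orth}. For cosines the corresponding number is $n$, even when $\eps=0$. For the operator $A$ we prove the following.

\begin{theorem}\label{main}
Let $0<s<1$. There are $c,C,\eps_0>0$, depending only on $s$, such that the following statements hold for $0<\eps<\eps_0$ and $n\ge n_0(s,\eps)$, with $L=\log(1/\eps)$.
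\begin{enumerate}
\item[(a)] We have $cL\le N_s(n,\eps)-n\le CL\log L$.
\item[(b)] If $s$ is rational with odd denominator, then $N_s(n,\eps)-n\le CL$.
\item[(c)] Suppose that for some $c_0,\tau>0$,
\begin{equation}\label{dio}
\dist(ks,\mathbb Z)\ge c_0k^{-\tau}\qquad\text{for all odd }k\ge1 .
\end{equation}
Then $N_s(n,\eps)-n\ge cL\log L$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{dio} holds for every reduced fraction with even denominator and every irrational that is not a Liouville number. Thus the order of $N_s-n$ is determined for all $s$ except some Liouville numbers. It is $L$ for $s=1/3$ and $L\log L$ for $s=1/2$.
\end{remark}

\begin{remark}
By (a), for each fixed $r\ge0$ every design with $n+r$ points has error at least $e^{-C(r+1)}$ once $n$ is large. So the orthogonality relation of \cite{TN} has no counterpart for $A$, even asymptotically. On the other hand, any fixed accuracy costs a number of extra sensors that stays bounded as $n\to\infty$. We do not estimate $n_0$, and we do not consider weights of both signs.
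\end{remark}

\begin{remark}
The exponents in (b) are the symmetric cases of Doney's classes of stable processes \cite{Do}. Arithmetic effects in stable Wiener--Hopf factors are known from \cite{Do,Ku}. Our designs correct a trapezoidal rule near the endpoints, in the spirit of \cite{Al}, and the count $L\log L$ is familiar from double exponential quadrature \cite{TM}.
\end{remark}

The proof occupies Section 2. For the lower bounds we show that if $n+r$ sensors suffice, then any $r+1$ dilates of the tail of the boundary layer of the eigenfunctions are nearly dependent. We then count zeros of a Mellin transform.

\section{Proof of main results}

Constants $c,C$ depend only on $s$ unless otherwise indicated, and may change from line to line. We first state the published results that we use. Put $\theta=(1-s)\pi/4$, $\mu_p=p-(1-s)/2$, and
\[
m(\zeta)=\frac{1-\zeta^2}{1-\zeta^{2s}},\qquad
\kappa(\xi)=\exp\Big(\frac1\pi\int_0^\infty\frac{\log m(t\xi)}{1+t^2}\,dt\Big),
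\]
\[
\gamma(t)=\frac{\sqrt s\,\sin\pi s}{\pi}\,\frac{t^{2s}}{(t^{2s}-e^{i\pi s})(t^{2s}-e^{-i\pi s})\,\kappa(t)},\qquad
G(x)=\int_0^\infty e^{-tx}\gamma(t)\,dt .
\]
Let $F(x)=\sin(x+\theta)-G(x)$ for $x>0$, and $F(x)=0$ for $x\le0$.

\begin{itemize}
\item[(F1)] (\cite{K1}) We have $(-\partial_x^2)^sF=F$ on $(0,\infty)$, and $F(x)\sim cx^s$ as $x\to0^+$ with $c>0$. The Laplace transform of $F$ is $\sqrt s\,\kappa(\xi)/(1+\xi^2)$.
\item[(F2)] (\cite{K2}) We have $\lambda_p=\mu_p^{2s}+O(1/p)$.
\item[(F3)] (\cite{KK}) The Mellin transform of $F$ is $\Gamma(z)W(z)$, where $W(z)=S_2(z)/(2S_2(z+s))$ and $S_2$ is the double sine function with periods $1$ and $2s$. In particular, $W$ is analytic off the real axis, and
\begin{equation}\label{fe}
W(z+2s)\sin\pi z=W(z)\sin\pi(z+s),\qquad W(z)W(1-z)=\tfrac12\sin\pi z .
\end{equation}
\item[(F4)] (\cite{RS}) Suppose $v\in H^s(\mathbb R)$ vanishes outside $(0,3)$ and $(-\partial_x^2)^sv=g$ in $(0,3)$. Then $\|v/x^s\|_{C^\vartheta[0,1]}\le C\|g\|_\infty$ for some $\vartheta=\vartheta(s)>0$.
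\end{itemize}

Since $0<\gamma(t)\le Ct^{2s}$ and $G(0)=\sin\theta$, we have, for $\re z\ge0$ and $x>0$,
\begin{equation}\label{Gb}
|G(z)|\le G(\re z)\le1,\qquad |xG'(x)|\le1,\qquad |G^{(j)}(x)|\le C_jx^{-1-2s-j}.
\end{equation}
The definition of $F$ gives
\begin{equation}\label{mel}
\int_0^\infty G(x)x^{z-1}dx=\Gamma(z)\big(\sin(\theta+\pi z/2)-W(z)\big),\qquad0<\re z<1+2s .
\end{equation}
Hence $|W(z)|\le e^{C|z|}$ for $\frac12\le\re z\le\frac12+2s$. The first identity in \eqref{fe} extends this bound to $|\im z|\ge1$, and the second then gives
\begin{equation}\label{Wb}
e^{-C|z|}\le|W(z)|\le e^{C|z|},\qquad|\im z|\ge1 .
\end{equation}

We also use the two-constants theorem. If an analytic function is bounded by $M$ in a domain and by $\eta\le M$ on a segment or disc, then it is bounded by $M(\eta/M)^\omega$, where $\omega$ is the harmonic measure of that segment or disc. Harmonic measure is invariant under dilations.

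\begin{lemma}\label{cont}
\begin{enumerate}
\item[(i)] The function $F$ extends from $(0,\infty)$ to the Riemann surface of the logarithm, and $|F(z)|\le Ce^{2|z|+C|\arg z|}$.
\item[(ii)] If $qs\in\mathbb Z$ for an odd $q\ge1$, then $F(y^q)$ is an entire function of $y$.
\item[(iii)] The function $G$ is bounded for $|\arg z|\le3\pi/4$. There are $b\ne0$ and $\delta_0\in(0,1)$ such that $G(z)=be^{iz}+O(1)$ on the ray $\arg z=\pi+\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $m$ is analytic and has no zeros for $|\arg\zeta|<\pi$. The same is therefore true of $\kappa$, and $|\kappa(\xi)|\asymp(1+|\xi|)^{1-s}$ in closed subsectors. Poisson's formula gives
\begin{equation}\label{wh}
\kappa(e^{i\pi/2}\zeta)\,\kappa(e^{-i\pi/2}\zeta)=m(\zeta).
\end{equation}
This identity continues $\kappa$ to all arguments in the region $|\xi|>1$. For $|\zeta|\ge2$ we have $|m(\zeta)|\asymp|\zeta|^{2-2s}$ uniformly in the argument. Thus $|\kappa(\xi)|\le C|\xi|^{1-s}e^{C|\arg\xi|}$ for $|\xi|\ge2$. By Laplace inversion and rotation of the contour,
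\[
F(z)=\frac{\sqrt s}{2\pi i}\int\frac{e^{z\xi}\kappa(\xi)}{1+\xi^2}\,d\xi .
\]
The contour consists of the arc $|\xi|=2$, $|\arg(z\xi)|\le\pi$, and the two rays $|\xi|\ge2$, $\arg(z\xi)=\pm\pi$. This proves (i).

In case (ii), $m$ is invariant under rotation by $q\pi$. Since $q$ is odd, $q$ applications of \eqref{wh} express $\kappa(e^{iq\pi}\xi)\kappa(\xi)$ as an alternating product of rotations of $m$. This product has the same invariance, so $\kappa(e^{2iq\pi}\xi)=\kappa(\xi)$. Hence $F(y^q)$ is single valued, and it is bounded near $0$.

For small $\delta_0$, the only singularities of $\gamma$ in $|\arg t|\le\pi/2+2\delta_0$, $t\neq0$, are simple poles at $\pm i$. On every ray in this sector that avoids them, $\gamma$ is integrable. Rotating the integral for $G$ by at most $\pi/4$ proves the first claim of (iii). Rotating it to $\arg t=-\pi/2-2\delta_0$ crosses the pole at $-i$ and proves the second.
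\end{proof}

The next lemma uses the approximate eigenfunctions of \cite{K2}. We need their errors to be square summable for every $s$.

\begin{lemma}\label{hs}
Let $\phi_p(x)=\sin(\mu_px+\theta)-G(\mu_px)+(-1)^pG(\mu_p(\pi-x))$. With a suitable choice of signs of the $\varphi_p$,
\[
\sum_p\big\|\varphi_p-\sqrt{2/\pi}\,\phi_p\big\|^2<\infty .
\]
\end{lemma}

\begin{proof}
Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Put $h_\mu(x)=\psi(x)G(\mu x)$. For $\mu=\mu_p$, define
\[
\widetilde\phi_p(x)=F(\mu x)+h_\mu(x)-(-1)^p\big[F(\mu(\pi-x))+h_\mu(\pi-x)\big]-\sin(\mu x+\theta).
\]
Since $\mu_p\pi+2\theta=p\pi$, this continuous function vanishes outside $\Omega$. In $\Omega$ it equals $\phi_p+O(p^{-1-2s})$, and $\|\widetilde\phi_p\|^2=\pi/2+O(1/p)$. By (F1), in $\Omega$,
\[
\big((-\partial_x^2)^s-\mu^{2s}\big)\widetilde\phi_p=\rho_\mu(x)-(-1)^p\rho_\mu(\pi-x),\qquad
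\rho_\mu=\big((-\partial_x^2)^s-\mu^{2s}\big)h_\mu .
\]
The right side is bounded and smooth. By the maximum principle, $\widetilde\phi_p$ is the weak solution of the corresponding Dirichlet problem, so it lies in the domain of $A$.

From \eqref{Gb} we get $\|\rho_\mu\|+\mu\|\partial_\mu\rho_\mu\|\le C/\mu$ in $L^2(\Omega)$. Sobolev's inequality in $\mu$ and Parseval's identity give
\[
\sum_j\ \sup_{P\le p<2P}|\langle\rho_{\mu_p},\varphi_j\rangle|^2\le CP^{-2},
\]
and the same holds for the reflected functions. For large $P$, $P\le p<2P$ and $j\ne p$, (F2) gives $|\lambda_j-\mu_p^{2s}|\ge cP^{2s-1}\min(|j-p|,P)$. Summing first over $p$, we obtain
\[
\sum_{P\le p<2P}\ \sum_{j\ne p}|\langle\widetilde\phi_p,\varphi_j\rangle|^2\le CP^{-4s}.
\]
This is summable over dyadic $P$. Together with the estimate of $\|\widetilde\phi_p\|$, it proves the lemma.
\end{proof}

From now on we dilate $\Omega$ to $(0,\ell)$, where $\ell=\pi\mu_{n+1}$. We keep the names $A$, $V_n$ and $\varphi_p$ for the rescaled objects, with $\|\varphi_p\|=1$. The number $N_s(n,\eps)$ is unchanged. The frequencies $k_p=\mu_p/\mu_{n+1}$ have spacing $\pi/\ell$, and $k_p<1$ exactly when $p\le n$. By (F2), $A\le1$ on $V_n$ for large $n$.

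For $u=\sum_{p\le n}c_p\varphi_p$ with $\|u\|=1$, put
\[
u^\circ(x)=\sqrt{2/\ell}\sum_{p\le n}c_p\big[\sin(k_px+\theta)-G(k_px)+(-1)^pG(k_p(\ell-x))\big].
\]
Note that $\sqrt{2/\ell}\sum|c_p|\le1$. By Lemma \ref{hs}, $u-u^\circ$ is the unitary dilation of $E(c_p)$, where $E$ is a fixed compact operator from square summable sequences to $L^2(\Omega)$. The reflection $x\mapsto\ell-x$ multiplies the $p$th bracket by $(-1)^{p+1}$. We therefore state boundary estimates only at the left endpoint.

\begin{lemma}\label{reg}
Let $0<\delta\le1$. The following statements hold as $n\to\infty$, uniformly over $u\in V_n$ with $\|u\|=1$.
\begin{enumerate}
\item[(i)] $\|u\|_{H^3(\delta,\ell-\delta)}+\|(u^\circ)'\|_{L^2(\delta,\ell-\delta)}\le C_\delta$.
\item[(ii)] $\|u/x^s\|_{C^\vartheta[0,1]}\le C$.
\item[(iii)] $u(x)=\sqrt{2/\ell}\sum c_pF(k_px)+o(1)$ uniformly on $[\delta,\ell/2]$. The same holds for $u^\circ$ on $[0,\ell/2]$.
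\end{enumerate}
Moreover, for $g\in C_c(0,\infty)$ and $0\le a<b<\infty$,
\begin{equation}\label{riem}
\sum_{a\le k_p<b}|\langle g,\varphi_p\rangle|^2\longrightarrow\frac2\pi\int_a^b\Big|\int g(x)F(kx)\,dx\Big|^2dk .
\end{equation}
\end{lemma}

\begin{proof}
Extend $v\in V_n$ by zero. Then $\|v\|_{H^s(\mathbb R)}\le C\|v\|$. Hence $(1+(-\partial_x^2)^s)v=(1+A)v+g$, where $g$ is supported outside $(0,\ell)$ and $\|g\|_{H^{-s}}\le C\|v\|$. Let $\mathcal R=(1+(-\partial_x^2)^s)^{-1}$ on $\mathbb R$. Iteration gives
\[
u=\mathcal R^M(1+A)^Mu+\sum_{j=1}^M\mathcal R^jg_j ,
\]
with $g_j$ of the same kind. Take $2sM\ge3$. The kernel of $\mathcal R^j$ is smooth away from $0$, and all its derivatives are integrable on $|x|\ge\delta/2$. This bounds $u$ in (i). The bound for $u^\circ$ follows from the orthogonality of the $e^{ik_px}$ on $(0,2\ell)$ and from $|kG'(kx)|\le1/x$.

The kernel of $e^{-A}$ is dominated by the free stable density, which is in $L^2$. Writing $v=e^{-A}e^Av$, we get $\|v\|_\infty\le C\|v\|$ on $V_n$. Let $\psi$ be the cutoff of Lemma \ref{hs}. The function $\psi u$ is bounded on $\mathbb R$, and by (i) it is bounded in $C^2(-\infty,4)$. So $(-\partial_x^2)^s(u-\psi u)=Au-(-\partial_x^2)^s(\psi u)$ is bounded in $(0,3)$, and (F4) gives (ii).

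A compact subset of $L^2(\Omega)$ is uniformly square integrable. Hence $u-u^\circ$ tends to $0$ in $L^2$ uniformly over unit intervals, and by (i) it tends to $0$ uniformly on $[\delta,\ell-\delta]$. Also $\sum_pG(k_p(\ell-x))\le C$ for $x\le\ell/2$. This proves (iii).

Finally, the unitary dilations of $g$ to $\Omega$ tend weakly to $0$, so their images under $E^*$ tend to $0$ in norm. We may therefore replace $\varphi_p$ by $\sqrt{2/\ell}\,F(k_p\,\cdot)$ in \eqref{riem}. What remains is a Riemann sum.
\end{proof}

We will often use the following consequence of Sobolev's inequality. If $J$ is an interval of length at least $1$ and $\nu$ gives mass at most $M$ to its unit subintervals, then
\begin{equation}\label{sob}
\int_J|g|^2d\nu\le CM\|g\|_{L^2(J)}\|g\|_{H^1(J)} .
\end{equation}

The next two lemmas construct the designs. Put $D(X)=X$ if $s$ is rational with odd denominator, and $D(X)=X\log X$ otherwise.

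\begin{lemma}\label{comp}
For $X\ge2$ there are $\delta\in(0,1)$ and a space $\mathcal W$ of real functions on $[\delta,X]$, containing the constants, with $\dim\mathcal W\le CD(X)$ and the following property. For $0<k,k'\le1$, the product $F(kx)F(k'x)$ is at most $e^{-X}$ in modulus on $(0,\delta)$, and is uniformly within $e^{-X}$ of $\mathcal W$ on $[\delta,X]$.
\end{lemma}

\begin{proof}
Since $|F(x)|\le Cx^s$, we may take $\delta=Xe^{-C_1X}$ with $C_1$ large. Put $x=Xe^{-t}$. Divide the range $0\le t\le C_1X$ into $[0,1]$ and $O(\log X)$ dyadic intervals. By Lemma \ref{cont}(i), the product is bounded by $e^{CX}$ in the Bernstein ellipse of parameter $2$ around each interval. Polynomials in $t$ of degree $O(X)$ therefore approximate it within $e^{-X}$ on each interval.

If $s$ has odd denominator $q$, the product is entire in $y=(x/X)^{1/q}$ and is bounded by $e^{CX}$ for $|y|\le2$. A single Taylor polynomial of degree $O(X)$ then suffices.
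\end{proof}

\begin{lemma}\label{upper}
For $X\ge2$ and all sufficiently large $n$, some design with at most $n+CD(X)$ points satisfies \eqref{orth} with $\eps=Ce^{-X/2}$.
\end{lemma}

\begin{proof}
In the strip $0<\re z<\ell$, define
\[
\Theta(z)=z+\theta-X\arsinh\frac Xz+X\arsinh\frac X{\ell-z}.
\]
Then $\Theta(\ell-z)=(n+1)\pi-\Theta(z)$, and $\im\Theta(z)\ge\im z$ when $\im z\ge0$. On the left edge,
\begin{equation}\label{edge}
\im\Theta(iy)\ge y+\tfrac\pi2X\quad(0<y\le X),\qquad \re\Theta(iy)=\theta+O(X^2/\ell)\quad(y\ge X).
\end{equation}
Let $\nu_0$ give weight $\pi/\Theta'(x)$ to each $x\in(0,\ell)$ with $\Theta(x)\in\pi\mathbb Z$. These nodes accumulate at the endpoints. Since $\arsinh1<1$, at most $n+2$ of them lie in $[X,\ell-X]$. The function $\Theta'\ge1$ is convex and symmetric about $\ell/2$. Comparing each weight with the adjacent gap gives $\nu_0(J)\le|J|+2\pi$ for every interval $J$.

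Fix $\eta\in(0,1)$. As $E$ is compact, there is a finite set of real polynomials, independent of $n$, with the following property. Every real $u\in V_n$ with $\|u\|=1$ satisfies $\|u-v\|\le\eta$ for
\[
v(z)=u^\circ(z)+\ell^{-1/2}P(z/\ell)
\]
and some $P$ in that set. The function $v$ is analytic in the strip and continuous on its closure. It grows at most like $e^{k_n|\im z|}$, where $k_n<1$. Poisson summation in the variable $\Theta$, followed by Cauchy's theorem, gives
\begin{align*}
\int v^2d\nu_0-\|v\|^2&=2\re\sum_{j\ge1}\int_0^\ell v^2e^{2ij\Theta}dx\\
&=2\re\Big(\int_0^{i\infty}-\int_\ell^{\ell+i\infty}\Big)\frac{v^2e^{2i\Theta}}{1-e^{2i\Theta}}\,dz .
\end{align*}
By symmetry it suffices to estimate the first integral. For large $n$,
\[
v(iy)=ie^{-i\theta}U(y)+O(e^{y/2}),\qquad U(y)=(2\ell)^{-1/2}\sum_{p\le n}c_pe^{k_py}.
\]
Here $U$ is real and $|U(y)|\le e^y$. By \eqref{edge}, the part $y\le X$ contributes $O(Xe^{-\pi X})$. For $y\ge X$, the integrand with respect to $dy$ is $-iU^2e^{2i(\Theta-\theta)}+O(e^{-y/2})$. The real part of the first term is $O(X^2/\ell)\,U^2e^{-2y}$. The Cauchy--Schwarz inequality gives
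\[
\int_0^\infty U^2e^{-2y}dy\le\frac C\ell\sum_{p\le n}\frac1{1-k_p}\le C\log n .
\]
Consequently $|\int v^2d\nu_0-\|v\|^2|\le Ce^{-X/2}+o(1)$.

Now take $\delta$ and $\mathcal W$ from Lemma \ref{comp}. Delete the nodes in $(0,\delta)$. By Carath\'eodory's theorem, the restriction of $\nu_0$ to $[\delta,X]$ can be replaced by a positive measure on at most $\dim\mathcal W$ of its nodes, with the same integrals on $\mathcal W$. Do the same at the right endpoint. The resulting design $\nu$ has at most $n+CD(X)$ points. By Lemmas \ref{reg}(iii) and \ref{comp}, the integral of $v^2$ changes by $O(Xe^{-X})+o(1)$.

Finally, Lemma \ref{reg}(i) and \eqref{sob} give $\int(u-v)^2d\nu\le C_X\eta$ for large $n$. Hence
\[
\Big|\int u^2d\nu-1\Big|\le Ce^{-X/2}+C_X\sqrt\eta+o(1).
\]
Choose $\eta$ small and then $n$ large.
\end{proof}

We turn to the lower bounds. Here the design is arbitrary, so we first control its weights.

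\begin{lemma}\label{mass}
If $n$ is large and $\int u^2d\nu\le2\|u\|^2$ on $V_n$, then $\int_{(0,1]}x^{2s}d\nu\le C$, and $\nu(J)\le C$ for every unit interval $J\subset[1,\ell-1]$.
\end{lemma}

\begin{proof}
Take $c_p=n^{-1/2}$. By Lemma \ref{reg}(ii) and (iii), $u/x^s$ converges uniformly on $(0,1]$ to $\sqrt{2/\pi}\,x^{-s}\int_0^1F(kx)\,dk$. By (F1), $u\ge cx^s$ on a fixed interval $(0,\delta]$. This bounds the integral of $x^{2s}$ there.

Next, $\ell^{-1}\sum_{p\le n}F(k_py)^2\ge c$ for $\delta\le y\le\ell/2$. For bounded $y$ this follows by convergence of Riemann sums. For large $y$ the expression equals $n/(2\ell)+O(1/y)$, by summing a geometric series and using that $G$ is decreasing and integrable. By Lemma \ref{reg}(iii), some unit vector $u\in V_n$ has $u(y)\ge c$. By Lemma \ref{reg}(i), $u\ge c/2$ on an interval of fixed length around $y$. That interval therefore has bounded mass.
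\end{proof}

\begin{lemma}\label{key}
There is $c_1>0$ with the following property. Let $L$ be large and $r\le L^2$. Suppose that $N_s(n,e^{-L})\le n+r$ for infinitely many $n$. Then for any $y_0,\dots,y_r\ge L$ there is a unit vector $a\in\mathbb R^{r+1}$ such that
\begin{equation}\label{dep}
h(k):=\sum_{j=0}^ra_jG(y_jk)\quad\text{satisfies}\quad\sup_{k\ge1}|h(k)|\le e^{-c_1L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be the corresponding designs, and put $\EE(g)=\int g\,d\nu-\int_0^\ell g\,dx$. Call a quantity \emph{small} if it is at most $Ce^{-cL}$ for all large $n$. The threshold for $n$ may depend on $L$ and the $y_j$. Multiplication by a fixed power of $L$ preserves smallness.

Choose an even smooth function $\chi$ with $0\le\chi\le1$ and $|\chi'|\le2$, equal to $1$ for $|x|\le L/2$ and to $0$ for $|x|\ge L/2+1$.

\emph{Step 1: wave packets are nearly in $V_n$.} Let $y$ be one of the $y_j$. For $\frac14\le|\xi|\le\frac34$, put
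\[
g_\xi(x)=\chi(x-y)\,e^{i\xi x-(x-y)^2/(2L)}.
\]
The integral $\int g_\xi(x)G(kx)\,dx$ is small, uniformly in $k>0$. To see this, discard $|x-y|>L/4$, shift the remaining contour by $i\operatorname{sgn}(\xi)L/4$, and use \eqref{Gb}. The Fourier transform of $g_\xi$ is small in $L^2$ outside $[\xi-\frac14,\xi+\frac14]$. Let $\Pi$ be the orthogonal projection onto $V_n$. Then \eqref{riem} and Plancherel's theorem show that $\|g_\xi\|^2-\|\Pi g_\xi\|^2$ is small. The convergence is uniform in $\xi$, since the $g_\xi$ form a compact set in $L^2$.

Thus $e=g_\xi-\Pi g_\xi$ is small in $L^2$. It is also small in $L^2(\nu)$. On $[1,\ell-1]$ this follows from \eqref{sob} and Lemmas \ref{reg}(i) and \ref{mass}. On $(0,1)$, the function $e/x^s$ has H\"older norm at most $CL$, by Lemma \ref{reg}(ii). As $e$ is small in $L^2$, $e/x^s$ is uniformly small there, and Lemma \ref{mass} applies.

Polarizing \eqref{orth}, we conclude that $\EE(g_\xi g_{\xi'})$ is small. The sums $\xi+\xi'$ fill $[-\frac32,\frac32]$.

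\emph{Step 2: additional functions that are integrated accurately.} We use a regularized sinc kernel, as in \cite{Qi}:
\[
K(x)=\chi(x)^2e^{-x^2/L}\,\frac{\sin(x/2)}{\pi x},\qquad f_j(x)=K(x-y_j).
\]
The last factor of $K$ equals $\frac1{2\pi}\int_{-1/2}^{1/2}e^{i\xi x}d\xi$. By Step 1,
\begin{equation}\label{exp}
\EE(f_je^{i\xi x})\text{ is small, uniformly for }|\xi|\le1 .
\end{equation}

The kernel has two further properties. First, up to an error that is small both uniformly and in $L^2$, it equals a function whose Fourier transform is bounded by $1$ and supported in $[-1,1]$. Second, suppose $|w|\le1$ on $\mathbb R$, and $w$ is analytic and bounded by $1$ on the square $|\re z-x|,|\im z|\le L/4$. Then $K*w(x)-w(x)$ is small. For this, restrict the convolution to the square, split the sine into two exponentials, and move their contours to the top and bottom of the square. The residue is $w(x)$.

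Apply the second property to $w=G(k\,\cdot)\mathbf 1_{[y_j-L,\,y_j+L]}$, and then use the first. On the support of $f_j$, this writes $G(kx)$ as a superposition of the $e^{i\xi x}$, $|\xi|\le1$, of total mass $O(L)$, plus a small error. The functions $f_0,\dots,f_r$ and $\sin(kx+\theta)$, $0<k\le1$, have such representations as well. By \eqref{exp} and Lemma \ref{mass}, $\EE(f_jf_{j'})$ and $\EE(f_jF(k\,\cdot))$ are small for $0<k\le1$. By Lemma \ref{reg}(iii), so is $\EE(f_ju)$ for every unit vector $u\in V_n$.

\emph{Step 3: counting dimensions.} Some nontrivial combination of the $n+r+1$ functions $\varphi_1,\dots,\varphi_n,f_0,\dots,f_r$ vanishes at every node. Write it as $g-u$, with $g=\sum a_jf_j$ and $u\in V_n$. By \eqref{orth}, $a\ne0$, so we may take $|a|=1$. Then $\|u\|^2\le2\int g^2d\nu\le L^C$. By Step 2 and \eqref{orth},
\[
\|g-\Pi g\|^2\le\|g-u\|^2=-\EE\big((g-u)^2\big)
\]
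is small.

Pass to a subsequence along which $a$ converges, and use the limit to define $g$. Apply \eqref{riem} on $[1,b)$ and let $b\to\infty$. It follows that $k\mapsto\int g(x)F(kx)\,dx$ is small in $L^2(1,\infty)$. The sine part of this integral is small there by the first property of $K$. By the second property and \eqref{Gb}, $\int g(x)G(kx)\,dx=h(k)+O(e^{-cL}G(k))$. Hence $h$ is small in $L^2(1,\infty)$. Since $\|h'\|_{L^2(1,\infty)}\le CL$, it is uniformly small.
\end{proof}

It remains to show that \eqref{dep} is impossible when $r$ is too small.

\begin{lemma}\label{low1}
Let $L$ be large, $1\le r\le L^2$, and $y_j=L(1+j/r)$. If \eqref{dep} holds for a unit vector $a$, then $r\ge cL$.
\end{lemma}

\begin{proof}
By Lemma \ref{cont}(iii), $|h|\le CL$ in the sector $|\arg k|\le3\pi/4$. In this sector the harmonic measure of the slit $[1,\infty)$, seen from $k\in(0,1)$, is $\frac2\pi\arcsin(k^{2/3})$. Hence, for $0<\rho<\frac12$,
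\[
|h(k)|\le CLe^{-c\rho^{2/3}L},\qquad\rho\le k\le2\rho .
\]
In the region $\rho/2<|k|<3\rho$, $|\arg k|<2\pi$, Lemma \ref{cont}(i) gives $|h|\le CLe^{C\rho L}$. A second use of the two-constants theorem gives
\[
|h(k)|\le CL\exp(-c\rho^{2/3}L+C\rho L)\qquad\text{for }\rho\le|k|\le2\rho,\ \arg k=\pi+\delta_0 .
\]
Fix $\rho$ so small that the exponent is negative. By Lemma \ref{cont}(iii), $|\sum a_je^{iy_jk}|\le CL$ on this segment.

Put $w=e^{iLk/r}$, $P(w)=\sum a_jw^j$ and $Q=\exp(\rho L\sin\delta_0/r)$. If $Q<2$, then $r\ge cL$ already. Otherwise $|P(w)|\le CLQ^{-r}$ along a curve on which $|w|$ takes every value in $[Q,2Q]$. For each root $w_j$ of $P$,
\[
\frac1Q\int_Q^{2Q}\log\big|t-|w_j|\big|\,dt\ge\log^+|w_j|-C .
\]
Since $|a|=1$, the Mahler measure of $P$ is at least $2^{-r}$. Hence $|P|\ge e^{-Cr}$ somewhere on the curve. Therefore $e^{-Cr}\le CLe^{-\rho L\sin\delta_0}$, and $r\ge cL$.
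\end{proof}

\begin{lemma}\label{low2}
Assume \eqref{dio}. There is $\beta>0$ such that the following holds for large $L$. Put
\[
B=\beta L,\qquad r=\lfloor\tfrac1{12}B\log L\rfloor,\qquad t_j=L^{1/4}e^{j/B},\qquad y_j=Le^{t_j}\quad(0\le j\le r).
\]
Then no unit vector $a$ satisfies \eqref{dep}.
\end{lemma}

\begin{proof}
Suppose that $a$ does. The constants $c,C$ below are independent of $\beta$. We take $\beta$ small and then $L$ large. Put $Z(z)=\sum a_je^{-t_jz}$, and note that $L^{1/4}\le t_j\le L^{1/3}$.

\emph{Step 1: $Z$ is not too small.} Choose $j$ with $|a_j|$ maximal. The Cauchy determinant formula for the distance from one exponential to the span of the others gives
\[
\|Z\|_{L^2(0,\infty)}\ge\frac{|a_j|}{\sqrt{2t_j}}\prod_{l\ne j}\frac{|t_l-t_j|}{t_l+t_j}
\ge L^{-2}\prod_{l\ge1}\tanh^2\frac l{2B}\ge L^{-2}e^{-5B}.
\]
For $x>0$ we have $|Z(x)|\le2Le^{-L^{1/4}x}$. Hence $|Z|\ge e^{-6B}$ at some point of $[0,L^{3/4}]$. If that point lies below $L^{3/5}$, apply the two-constants theorem to the segment $[L^{3/5},2L^{3/5}]$ in the disc $|z|<3L^{3/5}$, where $|Z|\le e^{o(L)}$. In either case there is a $\Lambda$ with
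\begin{equation}\label{Zbig}
L^{3/5}\le\Lambda\le L^{3/4},\qquad|Z(\Lambda)|\ge e^{-CB}.
\end{equation}

\emph{Step 2: an approximate functional equation.} The function
\[
H(z)=Z(z)\sin(\theta+\pi z/2)-\frac{L^z}{\Gamma(z)}\int_0^1h(k)k^{z-1}dk
\]
is analytic for $\re z>0$. Since $\Lambda\log L=o(L)$, both $H$ and $Z$ are at most $e^{o(L)}$ for $\re z\ge1$, $|z|\le10\Lambda$. By \eqref{mel}, on the line $\re z=1$,
\[
H(z)-W(z)Z(z)=\frac{L^z}{\Gamma(z)}\int_1^\infty h(k)k^{z-1}dk .
\]
The integral is at most $e^{-cL}$, because $|h(k)|\le\min(e^{-c_1L},CLk^{-1-2s})$. Apply the two-constants theorem and \eqref{Wb} in the square $1<\re z,\im z<1+4\Lambda$. This gives
\begin{equation}\label{HW}
|H-WZ|\le e^{-cL}\quad\text{on the disc }D_0=\{|z-\Lambda-i\Lambda/4|\le\Lambda/8\}.
\end{equation}

Now consider
\[
\Delta(z)=H(z+2s)Z(z)\sin\pi z-H(z)Z(z+2s)\sin\pi(z+s).
\]
By \eqref{fe} and \eqref{HW}, $|\Delta|\le e^{-cL}$ on the disc concentric with $D_0$ of half its radius. Unlike $W$, the function $\Delta$ is analytic across the positive real axis. It is at most $e^{o(L)}$ on $D_1=\{|z-\Lambda|\le3\Lambda/4\}$. Hence
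\begin{equation}\label{Dsmall}
|\Delta(z)|\le e^{-cL}\qquad\text{for }|z-\Lambda|\le\Lambda/2 .
\end{equation}

\emph{Step 3: $H$ and $Z$ have few zeros.} By \eqref{Zbig} and the two-constants theorem, $\max_{D_0}|Z|\ge e^{-CB}$. For small $\beta$, \eqref{Wb} and \eqref{HW} give the same bound for $H$. Let $\mathcal Z$ be the zeros of $HZ$ in $|z-\Lambda|\le\Lambda/2$, counted with multiplicity. Jensen's formula in $D_1$ gives
\begin{equation}\label{few}
\#\mathcal Z\le CB .
\end{equation}
Divide $H$ and $Z$ by the Blaschke factors of $D_1$ at their respective zeros in $\mathcal Z$, and apply Harnack's inequality. We obtain
\[
\min(|H(z)|,|Z(z)|)\ge e^{-CB}\prod_{\zeta\in\mathcal Z}\frac{|z-\zeta|}\Lambda,\qquad|z-\Lambda|\le\Lambda/4 .
\]

Put $Y=\Lambda/\log L$. By averaging over $[7\Lambda/8,9\Lambda/8]$, choose a point $x_*$ in this interval with
\[
\sum_{\zeta\in\mathcal Z}\log\frac\Lambda{|x_*-\zeta|}\le CB,\qquad
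\#\{\zeta\in\mathcal Z:|\zeta-x_*|\le2Y\}\le\frac{CB}{\log L}.
\]
If $|z-x_*|\le Y$ and $|\zeta-x_*|>2Y$, then $|z-\zeta|\ge|x_*-\zeta|/2$. Treating the near and far zeros separately, we find
\begin{equation}\label{min}
\min(|H(z)|,|Z(z)|)\ge e^{-CB}\quad\text{if }|z-x_*|\le Y\text{ and }\dist(z,\mathcal Z)\ge L^{-\tau-3}.
\end{equation}

\emph{Step 4: the functional equation forces many zeros.} Let $\mathcal J$ be the set of integers within $Y$ of $x_*$, and put
\[
\mathcal U=\{z\in\mathbb C:\dist(z,\mathcal J+2s\mathbb Z)<\varrho\}.
\]
By \eqref{few}, we can choose $\varrho\in(\frac12L^{-\tau-1},L^{-\tau-1})$ so that $\partial\mathcal U$ is at distance at least $L^{-\tau-3}$ from $\mathcal Z$. The set $\mathcal U$ is $2s$-periodic, and its components have diameter $O(\varrho Y)=o(1)$.

Within $Y$ of $x_*$, the set $\mathcal U$ contains no zero of $\sin\pi(z+s)$. Indeed, such a zero would give $\dist(ks,\mathbb Z)<\varrho$ for some odd $k$ with $1\le k\le CY$, contrary to \eqref{dio}.

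Let $O$ be a component of $\mathcal U$ within $Y-2$ of $x_*$. On $\partial O$, the first term of $\Delta$ has modulus at least $c\varrho e^{-CB}$, by \eqref{min}. For small $\beta$ this exceeds the bound \eqref{Dsmall}. By Rouch\'e's theorem, the two terms of $\Delta$ have equally many zeros in $O$. Write $d(O)$ for the number of zeros of $H$ in $O$ minus the number of zeros of $Z$ in $O$. Then
\begin{equation}\label{step}
d(O)-d(O+2s)=\#(\mathbb Z\cap O).
\end{equation}

For an integer $l$, let $S(l)$ be the sum of $d(O)$ over the components whose leftmost boundary point lies in $[x_*+2sl,\,x_*+2s(l+1))$. Summing \eqref{step} gives
\[
S(-l)-S(l)\ge4sl-2,\qquad1\le l\le Y/4 .
\]
Different values of $l$ involve different components. Therefore
\[
\#\mathcal Z\ge\sum_{|l|\le Y/4}|S(l)|\ge cY^2\ge\frac{cL^{6/5}}{\log^2L}.
\]
For large $L$ this contradicts \eqref{few}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
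Apply Lemma \ref{upper} with $X=3L$. For small $\eps$ we have $Ce^{-3L/2}\le\eps$. Hence $N_s(n,\eps)\le n+CD(3L)$ for large $n$. This proves (b) and the upper bound in (a).

Next let $r=\lfloor cL/2\rfloor$, with $c$ from Lemma \ref{low1}. If $N_s(n,\eps)\le n+r$ held for infinitely many $n$, Lemmas \ref{key} and \ref{low1} would give $r\ge cL$, which is false. Thus $N_s(n,\eps)>n+r$ for all large $n$, proving the lower bound in (a).

Under \eqref{dio}, the same argument with Lemma \ref{low2} shows that $N_s(n,\eps)-n\ge\frac1{12}\beta L\log L$ for all large $n$. This proves (c).
\end{proof}

\end{document}
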